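# The Asymptotically Optimal Trade-off Between Confidence Levels in Uncoordinated Frequency Hopping

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver that shares no secret with its sender can use an adversarial bandit algorithm to choose $k$ of $n$ channels in each timeslot. Wang, Xu, Ren and Li bounded the regret of such a receiver over $T$ timeslots by $6k\sqrt{Tn\ln n}$, at one prescribed confidence level. We determine, with exact leading constants, which guarantees can hold at many confidence levels at once when the channel states are unrestricted. Put $m=n-k$ and $N=\binom nk$. Let $\Lambda=\ln(1/\delta)$ for oblivious jammers and $\Lambda=\ln(N/\delta)$ for adaptive jammers. We give a receiver with a rate parameter $\eta$ whose regret is at most $(1+o(1))(\eta mT/8+\Lambda/\eta)$ with probability $1-\delta$, for every $\delta$ in a given range. Conversely, every receiver is asymptotically matched or beaten, over the whole range, by a single value of $\eta$. These results assume $\delta\le1/4$, $m\to\infty$, $\Lambda\gg m\ln(n/m)$, and explicit conditions on $\eta$ and on the length of the horizon. They give the minimax regret $(1+o(1))\sqrt{mT\Lambda/2}$ and the exact price of not knowing $\delta$. When $k/n\to1$, $m\to\infty$ and $\ln(N/\delta)=o(mT)$, we show that the minimax regret is $(1+o(1))\sqrt{mT/2}\,(\sqrt{\ln N}+\sqrt{\ln(1/\delta)})$.

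## I. INTRODUCTION

Spread-spectrum defenses against jamming need a secret that the two ends already share. Uncoordinated frequency hopping (UFH) [2] removes this need. The two ends hop independently, and a packet arrives whenever they meet on an unjammed channel. Wang, Xu, Ren and Li [1] proposed that the receiver learn where to listen. Their main theorem says that, with high probability, a receiver using $k$ of $n$ channels collects at most $6k\sqrt{Tn\ln n}$ fewer packets than the best fixed set of channels.

That receiver is tuned to one failure probability $\delta$. A link may have several targets, such as a small loss in most sessions and a larger loss that is almost never exceeded. Later work has improved the order of the regret [9], [10], and for $k=1$ such targets are known to conflict [11]. To our knowledge, the exact set of achievable guarantees has not been described. We describe it asymptotically. With $m$, $N$ and $\Lambda$ as in the abstract, $h=\min(k,m)$ and $\delta\le1/4$, our contributions are as follows.

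- We give a receiver that does not use $\delta$, and a finite-time bound that holds for all $\delta$ (Theorem 4). When its rate is tuned to one $\delta$, the regret is $O(\sqrt{mT\ln(N/\delta)})$ for all $n$, $k$ and $T$ (Corollary 5).
- We show that the lines $\eta mT/8+\Lambda/\eta$ are exactly the optimal regret profiles, up to a factor $1+o(1)$ (Theorem 7). This holds on any range $\Lambda_-\le\Lambda\le\Lambda_+$ with $m\to\infty$, $\Lambda_-\gg m\ln(n/m)$ and $T\gg m\Lambda_+^2/(h^2\Lambda_-)$. The best receiver for the whole range loses the factor $\frac12(\kappa^{1/4}+\kappa^{-1/4})$ against separately tuned receivers, where $\kappa=\Lambda_+/\Lambda_-$ (Corollary 8).
- We find the minimax regret when the receiver covers almost the whole band, assuming $m\to\infty$ and $\ln(N/\delta)=o(mT)$ (Theorem 9). Here $\sqrt{\ln N}$ and $\sqrt{\ln(1/\delta)}$ add, and adaptivity gives the jammer no first-order advantage.

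For fixed $\delta$, $k=o(n)$ and long horizons, our leading term is asymptotically smaller than the bound of [1] by a factor of at least $6\sqrt{2k}$. It cannot be reduced further against adaptive jammers.

Section II gives the model and Section III reviews earlier work. Section IV presents the receiver and its guarantee. Section V proves optimality, and Section VI concludes.

## II. MODELS AND PROBLEM FORMULATION

### A. System Model

There are $n$ channels and $T$ timeslots. In timeslot $t$ the receiver listens on a set $I_t$ of $k$ channels, where $1\le k<n$. This $k$ is $k_r$ in [1]. Channel $f$ has gain $g_{f,t}=1$ if it carries an unjammed packet, and $g_{f,t}=0$ otherwise. The receiver observes $g_{f,t}$ only for $f\in I_t$. It knows $T$ and may randomize.

### B. Attack Model

As in Theorem 1 of [1], the channel states are unrestricted. We therefore treat the sender and the jammer as one opponent, called the jammer, who chooses $g_t\in\{0,1\}^n$. Our upper bounds also apply when the numbers of sending and jamming channels are limited. Our lower bounds concern the unrestricted model.

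**Oblivious jammer:** All gains are chosen, possibly at random, before communication starts.

**Adaptive jammer:** The vector $g_t$ may depend on $I_1,\dots,I_{t-1}$ and on private randomness, but not on the receiver's current random draw.

### C. Optimal Regret Profiles: the Problem Formulation

Write $g(S)=\sum_{f\in S}g_f$ and $G=\sum_tg_t$. The regret is
$$R_T=\max_{|S|=k}G(S)-\sum_{t=1}^Tg_t(I_t).$$

Fix one of the two jammer classes. The *regret profile* $r(\delta)$ of a receiver is the least $r$ such that $\Pr(R_T>r)\le\delta$ against every jammer in the class. The minimax regret $r^*(\delta)$ is the infimum of $r(\delta)$ over receivers. We ask which functions $r(\cdot)$ a single receiver can achieve. Throughout, $0<\delta\le1/4$.

**TABLE I. Notation**

| Symbol | Definition |
|---|---|
| $m,\ h,\ N$ | $n-k,\ \min(k,m),\ \binom nk$ |
| $\Lambda(\delta)$ | $\ln(1/\delta)$ for oblivious jammers, $\ln(N/\delta)$ for adaptive jammers |
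| $\ell_\eta(\delta)$ | $\eta mT/8+\Lambda(\delta)/\eta$ |
| $A_f,\ p_f,\ q_f$ | indicator that $f$ is chosen, its mean, and $1-p_f$ |
| $\phi(x)$ | $e^x-1-x$ |
| $C,\ C_\epsilon$ | constants that are universal, or depend only on $\epsilon$ |

We use the trivial bound $R_T\le hT$ and the elementary inequalities
$$\frac h2\le m\ln\frac nm\le\min(k,\ln N),\qquad \ln N\le\min\Big(k\ln\frac{en}k,\ m\ln\frac{en}m\Big),\qquad \frac hm\le\frac{2k}n.\tag{1}$$
Asymptotic statements refer to sequences of problems in which all parameters may vary.

## III. RELATED WORK

**Anti-jamming communication and bandits with multiple plays.** UFH is due to Strasser et al. [2]. The receiver in [1] adapts the algorithm of György et al. [3], which uses the optimistic estimates of Auer et al. [4]. Pseudo-regret with multiple plays was studied in [5], [6]. Its optimal order is $\sqrt{knT}$ for $k\le n/2$ and $m\sqrt{T\ln(n/m)}$ for $k>n/2$; see Zimmert, Luo and Wei [7], whose regularizer we use. High-probability bounds of order $k\sqrt{nT}$ and $\sqrt{knT}$, up to logarithms, appear in [8] and [9], respectively.

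**High-probability lower bounds.** For $k=1$, Gerchinovitz and Lattimore [11] proved a lower bound of order $\sqrt{nT\ln(1/\delta)}$. They also showed that expected regret $O(\sqrt{nT})$ forces a quantile of order $\sqrt{nT}\ln(1/\delta)$. This is the closest precursor of Theorem 7, and we borrow their idea of making exploration costly. Upper bounds linear in $\ln(1/\delta)$ appear, for example, in [12].

Bacchiocchi, Cesari and Colomboni [10] recently established the minimax order $\sqrt{nT\ln(N/\delta)}$, for small $\delta$ and large $T$, when only a normalized sum of the chosen gains is observed. For $k=1$ this shows that adaptive opponents force the term $\ln n$. Like their opponent, our adaptive jammer favors many channels and withdraws the advantage adaptively. The bounds in [10] and [11] are tight only up to constant factors. The additive form in Theorem 9 is familiar from prediction with full information, as is the use of fair coins for its lower bound [13].

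**Sampling sets of fixed size.** We use conditional Poisson sampling [14], [15], as does [10]. Inequality (2) below is the log-concavity bound underlying entropic independence [17]. Related exponential and covariance inequalities appear in [18], [19]. We prove the versions that we need.

## IV. THE PROPOSED APPROACH

### A. Solution Overview

The receiver maintains listening probabilities $p_f$ with sum $k$ and updates them by mirror descent. It adds a bonus of about $\eta q_f/(8p_f)$ to each gain estimate. Since $\sum_fq_f=m$, the bonus costs about $\eta m/8$ per timeslot, whatever the probabilities are. In return, the estimation error is at most about $\Lambda(\delta)/\eta$, for every $\delta$.

Two effects could spoil the constant $1/8$. Choosing exactly $k$ channels makes the selections dependent, and rarely chosen channels have very skewed estimates. We control the first through the sampling rule and the second through the baseline of the estimate.

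### B. Channel Selection and Gain Estimation

A *conditional Poisson* law gives each set of a fixed size $j$ a probability proportional to the product of positive weights of its elements. We use two classical facts:

- Every vector with entries in $(0,1)$ and integer sum is the vector of marginals of such a law [15].
- The $j$th root of the $j$th elementary symmetric polynomial is concave on the positive orthant [16].

**Lemma 1:** Let $A$ have a conditional Poisson law with marginals $p$. Distinct coordinates of $A$ have nonpositive covariance. If all $|\theta_f|\le\vartheta$, then $K(\theta)=\ln\mathbb Ee^{\langle\theta,A-p\rangle}$ satisfies
$$K(\theta)\le\sum_fp_f\phi(\theta_f),\tag{2}$$
$$K(\theta)\le\tfrac12e^{2\vartheta}\sum_fp_fq_f\theta_f^2+\tfrac12\vartheta^2,\tag{3}$$
$$K(\theta)\le e^{2\vartheta}\sum_fp_fq_f\theta_f^2.\tag{4}$$

*Proof:* We may assume $j\ge1$. The concave function $z\mapsto(\mathbb E\prod_f z_f^{A_f})^{1/j}$ lies below its tangent plane at the all-one vector. Hence $\mathbb E\prod_f z_f^{A_f}\le\exp\sum_fp_f(z_f-1)$. Taking $z_f=e^{\theta_f}$ gives (2).

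Let $A'$ be an independent copy of $A$, and let $\Delta$ be the symmetric difference of the two sets. Given $\Delta$ and the intersection, all splittings of $\Delta$ into equal halves have the same weight. Thus $A-A'$ is a uniform balanced sign vector on $\Delta$. If $\Delta\ne\emptyset$, two of its entries have correlation $-1/(|\Delta|-1)$. This proves the covariance claim, and it gives
$$\mathbb E\big[\langle\theta,A-A'\rangle^2\mid\Delta\big]\le\Big(1+\frac1{|\Delta|-1}\Big)\sum_{f\in\Delta}\theta_f^2 .$$
A nonempty $\Delta$ has at least two elements, and $\Pr(f\in\Delta)=2p_fq_f$. With $\sigma^2=\sum_fp_fq_f\theta_f^2$, we obtain
$$\operatorname{Var}\langle\theta,A\rangle\le\min(\sigma^2+\vartheta^2,\ 2\sigma^2).\tag{5}$$

Tilting by $e^{s\langle\theta,A\rangle}$ gives another conditional Poisson law, with marginals $p_f(s)$. Its covariance matrix has zero row sums and nonpositive off-diagonal entries. Therefore $|p_f'(s)|\le2\vartheta p_f(s)q_f(s)$, and so $p_f(s)q_f(s)\le e^{2\vartheta}p_fq_f$ for $s\in[0,1]$. Inserting (5) into
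$$K(\theta)=\int_0^1(1-s)\operatorname{Var}_s\langle\theta,A\rangle\,ds$$
proves (3) and (4). ∎

**Sampling rule:** Let $p\in(0,1)^n$ have sum $k$. Call a channel *rare* if $p_f<\epsilon$, and *common* otherwise. Let $\rho$ be the fractional part of the total rare probability.

If $\rho=0$, sample the two groups independently from conditional Poisson laws with the given marginals. Otherwise, add a dummy element of marginal $1-\rho$ to the rare group and one of marginal $\rho$ to the common group. Each extended group then has a conditional Poisson law. Draw $Z\sim\mathrm{Bernoulli}(1-\rho)$. Sample the groups independently, conditioning the rare dummy's indicator to equal $Z$ and the common dummy's indicator to equal $1-Z$. After the selected dummy is discarded, exactly $k$ channels remain, and their marginals are $p$.

**Lemma 2:** Define $K(\theta)$ as above for this rule. If all $|\theta_f|\le\vartheta$, then
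$$K(\theta)\le2e^{4\vartheta}\sum_fp_fq_f\theta_f^2.\tag{6}$$
If $|\theta_f|\le\vartheta\le1/2$ on the common channels, with no restriction on the rare ones, then
$$K(\theta)\le\sum_{f\text{ rare}}p_f\phi(\theta_f)+\tfrac12e^{2\vartheta}\sum_{f\text{ common}}p_fq_f\theta_f^2+3\vartheta^2.\tag{7}$$

*Proof:* Each extended group keeps its conditional Poisson law. So (6) follows from (4) and the Cauchy–Schwarz inequality. If $\rho=0$, then (7) follows from (2) and (3).

Suppose $\rho>0$. Given $Z$, the common channels have a conditional Poisson law, with marginals $p^Z$. Nonpositive covariance with the dummy gives $p^1\ge p^0$, and hence $\|p^1-p^0\|_1=1$. On these channels, $p^Z-p=(Z-\mathbb EZ)(p^1-p^0)$. Put $\tau=\langle\theta,p^1-p^0\rangle$, so that $|\tau|\le\vartheta$. By (3), the conditional log-moment of the common part is at most
$$\tau(Z-\mathbb EZ)+\tfrac12e^{2\vartheta}\Big(\sum_{f\text{ common}}p_fq_f\theta_f^2+\vartheta^2\Big)+\tfrac12\vartheta^2 .$$
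Now apply (2) to the extended rare group, giving its dummy the coefficient $\tau$. Since $\phi(\tau)\le\vartheta^2$ and $e/2+1/2+1<3$, this proves (7). ∎

**Lemma 3:** For $s>0$, let $c(s)=\frac1s\ln\frac{s}{1-e^{-s}}$. Then $0\le\frac12-c(s)\le\min(\frac12,\frac s{24})$, and
$$\phi\big(s(c(s)-g)\big)\le s^2/8\qquad\text{for }g\in\{0,1\}.$$

*Proof:* We have $\frac12-c(s)=\frac1s\ln\frac{\sinh(s/2)}{s/2}$. The first claim follows from $0\le\ln(\sinh x/x)\le\min(x,x^2/6)$.

Put $z=s/(1-e^{-s})\in[1,1+s]$. Since $z-ze^{-s}=s$, both values of $g$ give $\phi(s(c(s)-g))=z-1-\ln z$. With $\mu=(z-1)/s\in[0,1]$, this equals $s\mu+\ln(1-\mu+\mu e^{-s})$. Hoeffding's lemma bounds the latter by $s^2/8$. ∎

### C. An MAB-based Algorithm for All Confidence Levels

---

**Algorithm 1**

**Input:** $n,k,T$, an accuracy $\epsilon\in(0,1/10]$, and a rate $\eta>0$.

**Initialization:** Set $p_{f,1}=k/n$, $\eta_1=T^{-1/2}$ and $\eta_2=\sqrt{8\ln(n/m)/T}$. Let $\mathcal P=\{p\in[\epsilon\eta,1]^n:\sum_fp_f=k\}$. Let $B_\Psi$ be the Bregman divergence of
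$$\Psi(p)=-\frac1{\eta_1}\sum_f\sqrt{p_f}+\frac1{\eta_2}\sum_f(1-p_f)\ln(1-p_f).$$

**For** timeslot $t=1,\dots,T$:

1. Draw $I_t$ by the sampling rule with marginals $p_t$.
2. Set $c_{f,t}=c(\eta/p_{f,t})$ on rare channels and $c_{f,t}=1/2$ on common channels.
3. Compute
$$\hat g_{f,t}=c_{f,t}+\frac{A_{f,t}(g_{f,t}-c_{f,t})}{p_{f,t}},\qquad v_{f,t}=\frac{\eta^2q_{f,t}}{8(1-\epsilon)p_{f,t}},\qquad \tilde g_{f,t}=\hat g_{f,t}+\frac{(1+\epsilon)v_{f,t}}\eta .$$
4. Set $p_{t+1}=\arg\max_{p\in\mathcal P}\{\langle p,\tilde g_t\rangle-B_\Psi(p,p_t)\}$.

---

The iterates satisfy $p_{f,t}<1$, because $\partial_f\Psi$ tends to infinity as $p_f\to1$.

**Theorem 4:** Suppose that
$$\frac{144}{\epsilon T}\le\eta\le\frac{\epsilon^2k}n,\qquad T\ge\frac{8\ln(n/m)}{\epsilon^2}.\tag{8}$$
For every $\delta$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$R_T\le(1+C\epsilon)\left(\frac{\eta mT}8+\frac{\Lambda'}\eta+m\sqrt{\frac{T\ln(n/m)}2}\right)+\frac{40\sqrt{hmT}}\epsilon+\frac{\eta T}{\epsilon^2}.\tag{9}$$
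Here one may take

- (a) $\Lambda'=\ln(4/\delta)$ against an oblivious jammer;
- (b) $\Lambda'=\ln(4N/\delta)$ against an adaptive jammer;
- (c) $\Lambda'=\ln(4/\delta)+\epsilon\ln N+C_\epsilon m$ against an adaptive jammer.

*Proof:* Put $L'=\ln(4/\delta)$ and $\tilde G=\sum_t\tilde g_t$. We always apply Lemma 2 conditionally on the past and on $g_t$. We use at most four exceptional events, each of probability at most $\delta/4$.

Let $S^*$ be a best set. Put $\alpha=\epsilon\eta n/k$ and $u=(1-\alpha)\mathbf 1_{S^*}+\alpha p_1\in\mathcal P$. Then $G(S^*)-\langle u,G\rangle\le\epsilon\eta mT$, so
$$R_T\le\epsilon\eta mT+\langle u,G-\tilde G\rangle+\sum_t\langle u-p_t,\tilde g_t\rangle+\sum_t\big(\langle p_t,\tilde g_t\rangle-g_t(I_t)\big).\tag{10}$$

*Step 1: estimation error in cases (a) and (b).* Let $Y_{f,t}=\eta(g_{f,t}-\hat g_{f,t})-v_{f,t}$ and $\beta=\eta^2T/\epsilon^2$. We claim that all predictable weights $w_{f,t}\in[0,1]$ satisfy
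$$\mathbb E\exp\sum_{f,t}w_{f,t}Y_{f,t}\le e^\beta.\tag{11}$$

Dropping indices, $w\eta(g-\hat g)=\theta(A-p)$ with $\theta=w\eta(c-g)/p$. On a rare channel, convexity and Lemma 3 give $p\phi(\theta)\le w\eta^2/(8p)\le wv$. On a common channel, $|\theta|\le\vartheta:=\eta/(2\epsilon)\le\epsilon/2$, so $\frac12e^{2\vartheta}pq\theta^2\le wv$. Applying (7) in each timeslot proves (11).

In case (a), condition on the gains. Then $u$ is fixed, and we take $w_{f,t}=u_f$. In case (b), use the indicator of each $k$-set and take a union bound. This suffices because $u$ is a convex combination of such indicators. In both cases, Markov's inequality gives
$$\eta\langle u,G-\tilde G\rangle\le(1+\epsilon)\Lambda'+\beta.\tag{12}$$

*Step 2: estimation error in case (c).* Call $(f,t)$ *early* if $\sum_{s<t}v_{f,s}<1/\epsilon$, and *late* otherwise. Let $Y_f^{\rm e}$ and $Y_f^{\rm l}$ be the corresponding sums of $Y_{f,t}$. Let $F$ be the set of channels that have a late timeslot.

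For a fixed set $U$, apply (11) with weight one on all early pairs and on the late pairs of channels in $U$, and weight zero elsewhere. Averaging over all $2^n$ sets $U$ gives
$$\mathbb E\Big[e^{\sum_fY_f^{\rm e}}\prod_{f\in F}\frac{1+e^{Y_f^{\rm l}}}2\Big]\le e^\beta .$$
Outside one exceptional event, every $k$-set $S$ therefore satisfies
$$\sum_fY_f^{\rm e}+\sum_{f\in S}Y_f^{\rm l}\le L'+\beta+|F|\ln2.\tag{13}$$

Since $v_{f,t}\le1$, the early values of $v$ sum to at most $1+1/\epsilon$ on each channel. Fix $S$, and apply (6) with $\theta=\eta(g-c)/(\epsilon p)$ on early pairs outside $S$, and $\theta=0$ elsewhere. Here $|\theta|\le\epsilon^{-2}$ and $pq\theta^2\le8v/\epsilon^2$. So the conditional log-moments sum to at most $C_\epsilon m$. A union bound shows that, outside a second exceptional event, every $S$ satisfies
$$-\sum_{f\notin S}Y_f^{\rm e}\le\epsilon(L'+\ln N)+C_\epsilon m.\tag{14}$$

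Finally, each $f\in F$ has $\epsilon\sum_tv_{f,t}\ge1$. Hence
$$\eta(G-\tilde G)(S)\le\sum_{f\in S}(Y_f^{\rm e}+Y_f^{\rm l})-|S\cap F| .$$
Since $|F|\le|S\cap F|+m$, inequalities (13) and (14) give (12) in case (c).

*Step 3: mirror descent.* Put $x_{f,t}=\tilde g_{f,t}-\frac12$. The optimality condition for $p_{t+1}$ and the three-point identity give
$$\sum_t\langle u-p_t,\tilde g_t\rangle\le B_\Psi(u,p_1)+\sum_t\big(\langle p_{t+1}-p_t,x_t\rangle-B_\Psi(p_{t+1},p_t)\big).$$
The gradient of $\Psi$ at $p_1$ has equal entries, so
$$B_\Psi(u,p_1)=\Psi(u)-\Psi(p_1)\le\frac{\sqrt{kn}-k}{\eta_1}+\frac{m\ln(n/m)}{\eta_2}\le\sqrt{hmT}+\frac{\eta_2mT}8 .$$
We bound the remaining sum channel by channel, keeping only one of the two parts of $B_\Psi$.

If $q\le\epsilon$, the channel is common and $|x|\le(1+4\epsilon)/2$. Maximizing over the next probability with the entropy part gives $q\phi(-\eta_2x)/\eta_2$. Since $\eta_2\le\epsilon$, this is at most $(1+C\epsilon)\eta_2q/8$. These terms total at most $(1+C\epsilon)\eta_2mT/8$.

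If $q>\epsilon$, use $|x|\le\frac12+(A+\eta)/p\le3/p$. By (8), $\eta_1/\sqrt p\le1/12$, so $2\eta_1\sqrt p\,|x|\le1/2$. The square-root part gives
$$\sup_{p'\ge0}\Big\{(p'-p)x-\frac{(\sqrt{p'}-\sqrt p)^2}{2\eta_1\sqrt p}\Big\}\le4\eta_1p^{3/2}x^2\le15\eta_1\sqrt p+\frac{12\eta_1A}{\sqrt p},$$
where the last step uses $\eta^2\le p$. In each timeslot there are at most $m/\epsilon$ such channels, and their probabilities sum to at most $h/\epsilon$. So their values of $\sqrt p$ sum to at most $\sqrt{hm}/\epsilon$.

Apply (6) with $\theta=\eta_1/\sqrt p$ on these channels. It gives $\ln\mathbb Ee^{\langle\theta,A\rangle}\le2\langle\theta,p\rangle$. Outside one exceptional event, the terms $\eta_1A/\sqrt p$ therefore total at most $2\sqrt{hmT}/\epsilon+L'$. Altogether,
$$\sum_t\langle u-p_t,\tilde g_t\rangle\le(1+C\epsilon)m\sqrt{\frac{T\ln(n/m)}2}+\frac{40\sqrt{hmT}}\epsilon+12L'.\tag{15}$$

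*Step 4: the receiver's gain.* Since $\sum_f(A_{f,t}-p_{f,t})=0$,
$$\langle p_t,\tilde g_t\rangle-g_t(I_t)=\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\eta m}8+\sum_{f\text{ rare}}(A_{f,t}-p_{f,t})\big(\tfrac12-c_{f,t}\big).$$
There are at most $2m$ rare channels, and each has $p(\frac12-c)^2\le\eta/48$ by Lemma 3. Apply (6) with $\theta=\epsilon(\frac12-c)$. Outside one exceptional event, the last sum totals at most $\epsilon\eta mT+L'/\epsilon$ over all timeslots.

Insert this bound, (12) and (15) into (10). Since $\eta\le\epsilon^2$, we have $12L'+L'/\epsilon\le C\epsilon\Lambda'/\eta$. This proves (9). ∎

**Corollary 5:** For all $n$, $k$, $T$ and $\delta$, we have $r^*(\delta)\le C\sqrt{mT\ln(N/\delta)}$ against adaptive jammers.

*Proof:* Take $\epsilon=1/10$, $\Lambda=\ln(N/\delta)$ and $\eta=\sqrt{8\Lambda/(mT)}$. Let $C'$ be a large universal constant. If $T\ge C'm\Lambda/h^2$, then (1) implies (8), and every term in (9) is $O(\sqrt{mT\Lambda})$. Otherwise, any receiver has $R_T\le hT\le\sqrt{C'mT\Lambda}$. ∎

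## V. PERFORMANCE ANALYSIS

We now prove the matching lower bounds. When a channel has i.i.d. gains, we represent its observations by an i.i.d. *stack*, whose next entry is revealed each time the channel is chosen. Different channels have independent stacks.

### A. Several Confidence Levels

As a function of $\Lambda$, the line $\ell_\eta$ is tangent to $\sqrt{mT\Lambda/2}$. The next lemma says that no receiver can beat this line on both sides of the point of tangency.

**Lemma 6:** Fix a jammer class. Given $\eta,\delta_1,\delta_2$, put $\Lambda_i=\Lambda(\delta_i)$, $y=\eta mT/8$ and $D_i=\Lambda_i/\eta$. Suppose that
$$m\to\infty,\qquad\frac{\Lambda_1}{m\ln(n/m)}\to\infty,\qquad D_1\le y\le D_2=o(hT).$$
Then every sequence of receivers satisfies
$$\max_{i=1,2}\frac{r(\delta_i)}{y+D_i}\ge1-o(1).$$

*Proof:* Fix $\zeta\in(0,1/10)$. Implied constants may depend on $\zeta$. We may pass to subsequences, so assume that $k/n$ converges. If the limit is zero, put $j=k$. Otherwise $h\to\infty$, and we put $j=\lceil\sqrt{hD_2/T}\rceil$. In both cases, eventually,
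$$j\le h,\qquad j=o(m),\qquad d_i:=\frac{D_i}{jT}\to0,\qquad\lambda_i:=\frac{\Lambda_i}j\to\infty .$$
Set $\nu_i=y/(md_i)$, so that $8d_i^2\nu_i=\lambda_i$. Note also that $y^2\ge yD_1=mT\Lambda_1/8$, and hence $\sqrt{hT}=o(y)$.

*Step 1: a reference environment.* Choose probabilities $\pi_1,\pi_2$ with sum one and $\pi_1D_1+\pi_2D_2=y$. Put $w_i=\pi_iD_i/y$. Fix a $k$-set $S_0$ and a $j$-subset $J_0\subseteq S_0$. Split the other $m$ channels into blocks $W_1,W_2$ with
$$|W_i|\ge\big((1-2\zeta)w_i+\zeta/2\big)m .$$
Under the reference law $Q$, all gains are independent. Their mean is $1/2$ on $S_0$ and $\mu_i=1/2-d_i$ on $W_i$.

Let the history $H$ consist of the receiver's random seed, its observations, and all gains on $S_0$. Let $z_i\nu_i$ be the average number of observations per channel of $W_i$, and put $\bar z=w_1z_1+w_2z_2$. Then
$$\sum_i\pi_i\big(y\bar z+D_i(2-z_i)\big)=2y=\sum_i\pi_i(y+D_i).$$
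For every history, at least one index $i$ therefore satisfies
$$y\bar z+D_i(2-z_i)\ge y+D_i.\tag{16}$$

Let $R_0$ be the regret against $S_0$, which is a function of $H$. Under $Q$, it equals $\sum_id_i|W_i|z_i\nu_i$ plus a martingale of variance at most $hT/2$. By Chebyshev's inequality, with probability $1-o(1)$,
$$R_0\ge(1-2\zeta)y\bar z-\zeta y,\qquad G(J_0)\le jT/2+\zeta y.\tag{17}$$

*Step 2: channels that could hide an advantage.* Let $\mathcal G=\{0,\zeta,2\zeta,\dots\}\cap[0,3]$. For $f\in W_i$, let $X_{f,s}$ be the sum of its first $s$ stack entries minus $s\mu_i$. For $a\in\mathcal G$, let $Z_{f,s}(a)$ be the likelihood ratio of these entries under mean $\mu_i+ad_i$ against mean $\mu_i$. Choose a large constant $K$. By the maximal inequalities of Kolmogorov and Ville, with probability at least $1-\zeta/12$,
$$|X_{f,s}|\le K\sqrt{\nu_i},\qquad\max_{a\in\mathcal G}Z_{f,s}(a)\le K\tag{18}$$
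hold for all $s\le3\nu_i$. By independence, with probability $1-o(1)$ this fails for at most $\zeta|W_i|/6$ channels of each block.

Let $F_i$ consist of the channels of $W_i$ that were observed at most $(z_i+\zeta)\nu_i$ times and satisfy (18) up to their last observation. This set is determined by $H$. If $z_i\le2$, at least a fraction $\zeta/3$ of $W_i$ meets the bound on the count. Thus, with probability $1-o(1)$,
$$z_i\le2\ \Longrightarrow\ |F_i|\ge\zeta|W_i|/6.\tag{19}$$
For some $i$, the event $E$ that (16), (17) and (19) all hold has $Q(E)\ge1/2-o(1)$. Fix this $i$ and drop the subscript.

If $z\le2$, let $a(H)$ be the largest grid point not exceeding $(1-\zeta)(3-z-\zeta)$. Then $a(H)\ge3-z-5\zeta$. Since $x(3-x)^2\le4$ on $[0,3]$, we also have $(z+\zeta)a(H)^2/4\le(1-\zeta)^2$. Expanding the Bernoulli likelihood ratio gives
$$\ln Z_{f,s}(a)=-(2+o(1))sa^2d^2+O(d\,|X_{f,s}|).$$
Recall that $8d^2\nu=\lambda\to\infty$. The final likelihood ratio of every $f\in F$ therefore eventually satisfies
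$$Z_f(a(H))\ge e^{-(1-\zeta)\lambda}.\tag{20}$$

*Step 3: hidden advantages cause regret.* The jammers below give some channels of $W$ a *boost* $a$, meaning independent gains of mean $\mu+ad$. Call the outcome a *success* if $H\in E$ and one of the following holds:

- $z>2$;
- $z\le2$, and some $j$-set $J\subseteq F$ has boost $a(H)$ throughout.

In the first case, (16) and (17) give $R_T\ge R_0\ge(1-3\zeta)(y+D)$.

In the second case, condition on $H$ and on the jammer's hidden choices. The unobserved gains on $J$ are then independent with mean $\mu+ad$, where $a=a(H)$. With conditional probability $1-o(1)$,
$$G(J)\ge jT\mu+adj(T-3\nu)-jK\sqrt\nu-\zeta y .$$
Here $dj\nu=jy/m=o(y)$ and $j^2\nu/y^2=8j^3/(m^2\Lambda)\to0$. Hence $G(J)-G(J_0)\ge(a-1)D-3\zeta y$. Comparing with the set $(S_0\setminus J_0)\cup J$, and using (16) and (17), gives
$$R_T\ge(1-7\zeta)(y+D).\tag{21}$$
It remains to find a jammer whose success probability is either at least $1/2-o(1)$ or much larger than $\delta$.

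*Step 4: an oblivious jammer.* Suppose that the class is oblivious or that $k/n$ has a positive limit. By (1), $\ln(1/\delta)=(1+o(1))\Lambda$ in both cases.

The jammer draws a uniform $a\in\mathcal G$ and a uniform $j$-set $J\subseteq W$. It boosts $J$ by $a$ and follows $Q$ elsewhere. Given $(a,J)$, the density of $H$ with respect to $Q$ is $\prod_{f\in J}Z_f(a)$. On histories with $z>2$, count only the choice $a=0$. On the others, count $a=a(H)$ and $J\subseteq F$. By (19) and (20), the success probability is at least
$$\frac{Q(E)}{|\mathcal G|}\Big(\frac\zeta7\Big)^je^{-(1-\zeta)\Lambda}=e^{-(1-\zeta+o(1))\Lambda}\gg\delta .$$

*Step 5: an adaptive jammer.* Suppose that the class is adaptive and $k/n\to0$, so that $j=k$. Independently for each $f\in W$, the jammer draws a uniform $a_f\in\mathcal G$ and marks $f$ with probability $1/(2K)$. Let $b_f=Z_{f,s}(a_f)/(2K)$, where $s$ is the current number of observations of $f$. As long as $b_f$ has not exceeded $1/2$, the gain of $f$ has mean
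$$\mu+a_fd\quad\text{if $f$ is marked},\qquad\mu-a_fd\,\frac{b_f}{1-b_f}\quad\text{otherwise}.$$
Afterwards its mean is $\mu$, and $b_f$ is frozen. All other channels follow $Q$. Given these means, gains are drawn independently.

Condition on $(a_f)$. By induction and Bayes' rule, the marks are independent given the observations, with probabilities $b_f$. Each newly observed gain in $W$ thus has conditional mean exactly $\mu$. So $H$ has law $Q$ and is independent of $(a_f)$.

Now condition on $H\in E$ with $z\le2$. By (18), no channel of $F$ is ever frozen. By (20), each channel of $F$ is marked and has $a_f=a(H)$ with probability at least $e^{-(1-\zeta)\lambda}/(2K|\mathcal G|)$, independently of the others. Form $k$ disjoint groups of size $\lfloor|F|/k\rfloor$ in $F$, and put $L=\ln(1/\delta)$. By (1), $\lambda\le\ln(en/k)+L/k$. The expected number of such channels in each group is therefore at least
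$$\omega=\exp\big(\zeta\lambda-L/k-O(1)\big).$$

If $L\le\zeta\Lambda/2$, then $\omega\to\infty$. By Chebyshev's inequality, $F$ contains $k$ such channels with probability $1-o(1)$. The success probability is then at least $1/2-o(1)$.

If $L>\zeta\Lambda/2$, then every group contains such a channel with probability at least
$$\big(\tfrac12\min(1,\omega)\big)^k\ge\delta\,e^{\min(L,\zeta\Lambda)-O(k)}\gg\delta .$$

In all cases, (21) eventually has probability greater than $\delta$. Letting $\zeta\to0$ completes the proof. ∎

**Theorem 7:** Fix a jammer class. Let $\mathcal D\subset(0,1/4]$ be a compact interval, possibly a single point. Let $\Lambda_-$ and $\Lambda_+$ be the smallest and largest values of $\Lambda$ on $\mathcal D$, and put $\eta_\pm=\sqrt{8\Lambda_\pm/(mT)}$. Suppose that
$$m\to\infty,\qquad\frac{\Lambda_-}{m\ln(n/m)}\to\infty,\qquad\frac{m\Lambda_+^2}{\Lambda_-h^2T}\to0.\tag{22}$$

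(a) For every $\eta\in[\eta_-,\eta_+]$, Algorithm 1 with $\epsilon\to0$ sufficiently slowly has
$$r(\delta)\le(1+o(1))\,\ell_\eta(\delta)\qquad\text{uniformly over }\delta\in\mathcal D .$$

(b) For every sequence of receivers there is a choice of $\eta\in[\eta_-,\eta_+]$ such that
$$r(\delta)\ge(1-o(1))\,\ell_\eta(\delta)\qquad\text{uniformly over }\delta\in\mathcal D .$$

*Proof:* (a) Fix $\epsilon$. By (1) and (22), we have $\eta_+=o(h/m)$, $\eta_-T=8\Lambda_-/(m\eta_-)\to\infty$ and $\ln(n/m)/T=o(\eta_-^2)$. So (8) eventually holds on all of $[\eta_-,\eta_+]$. Moreover,
$$\ell_\eta(\delta)\ge\sqrt{mT\Lambda_-/2}\gg m\sqrt{T\ln(n/m)}+\sqrt{hmT},$$
and $\ell_\eta(\delta)\ge\eta mT/8\gg\eta T$. Cases (a) and (b) of Theorem 4 give $r(\delta)\le(1+C\epsilon+o(1))\ell_\eta(\delta)$ uniformly. Now let $\epsilon\to0$ slowly.

(b) Suppose not. Then, for some $\zeta>0$ and along a subsequence, every $\eta\in[\eta_-,\eta_+]$ has a *witness* $\delta\in\mathcal D$ with $r(\delta)<(1-\zeta)\ell_\eta(\delta)$. Put $\eta_\delta=\sqrt{8\Lambda(\delta)/(mT)}$. Let $O_1$ be the set of $\eta$ having a witness with $\eta_\delta\le\eta$. Let $O_2$ be the set of $\eta$ having a witness with $\eta_\delta\ge\eta$.

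These sets cover the interval, and $\eta_+\in O_1$, $\eta_-\in O_2$. If they were disjoint, no witness would have $\eta_\delta=\eta$. Both sets would then be relatively open, which contradicts connectedness. So some $\eta$ lies in both. Its two witnesses satisfy
$$D_1\le y\le D_2\le\Lambda_+/\eta_-=o(hT),$$
and this contradicts Lemma 6. ∎

Thus, to first order, the only choice left to a designer is the number $\eta$.

**Corollary 8:** Under (22), uniformly over $\delta\in\mathcal D$,
$$r^*(\delta)=(1+o(1))\sqrt{mT\Lambda(\delta)/2}.$$
Moreover, with $\kappa=\Lambda_+/\Lambda_-$,
$$\inf_{\text{receivers}}\ \sup_{\delta\in\mathcal D}\frac{r(\delta)}{r^*(\delta)}=(1+o(1))\,\frac{\kappa^{1/4}+\kappa^{-1/4}}2 .$$

*Proof:* The first claim is Theorem 7 applied to an arbitrary sequence of single points of $\mathcal D$. For the second, note that
$$\frac{\ell_\eta(\delta)}{\sqrt{mT\Lambda(\delta)/2}}=\frac12\Big(\frac\eta{\eta_\delta}+\frac{\eta_\delta}\eta\Big).$$
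The maximum of this ratio over $\mathcal D$ is smallest at $\eta=\sqrt{\eta_-\eta_+}$. Apply both parts of Theorem 7. ∎

### B. Listening on Almost All Channels

When $k/n\to1$, condition (22) requires $\ln(1/\delta)\gg\ln N$. For a single confidence level, this restriction can be removed.

**Theorem 9:** Suppose that $m\to\infty$, $m/n\to0$ and $\ln(N/\delta)=o(mT)$. For either jammer class,
$$r^*(\delta)=(1+o(1))\sqrt{\frac{mT}2}\Big(\sqrt{\ln N}+\sqrt{\ln(1/\delta)}\Big).$$

*Proof:* Put $L=\ln(1/\delta)$. By (1), $\ln N=(1+o(1))m\ln(n/m)\gg m$. In particular, $\ln(n/m)=o(T)$.

For the upper bound, fix $\epsilon$ and take $\eta=\sqrt{8(L+\epsilon\ln N)/(mT)}$. Then $\eta\to0$ and $\eta T\to\infty$, so (8) eventually holds. Theorem 4(c) gives
$$r^*(\delta)\le(1+C\epsilon+o(1))\sqrt{mT/2}\,\big(\sqrt{L+\epsilon\ln N}+\sqrt{\ln N}\big).$$
Let $\epsilon\to0$.

For the lower bound, let all gains be independent fair bits, and fix $\zeta\in(0,1/10)$. We use a standard consequence of Stirling's formula: there is $K=K(\zeta)$ such that
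$$\Pr\big(\mathrm{Bin}(s,\tfrac12)\ge s/2+x\big)\ge e^{-(2+\zeta)x^2/s-K}\qquad(s\ge1,\ 0\le x\le s/K).\tag{23}$$

Put $v=(1-\zeta)\sqrt{T\ln(n/m)/2}$. Call a channel *low* if the centered sum of its first $s$ stack entries is at most $-v$ for all $s\in[(1-\zeta)T,T]$. Apply (23), by symmetry, at $s=\lceil(1-\zeta)T\rceil$ with $x=v+\sqrt T$. Control the later increments by Kolmogorov's inequality. Each channel is then low with probability at least $(m/n)^{1-\zeta/3}$, eventually.

The expected number of low channels is much larger than $m$. By independence, with probability $1-o(1)$ there are at least $m+m/\zeta$ of them. At most $m/\zeta$ channels are unobserved in more than $\zeta T$ timeslots. Hence, with probability $1-o(1)$, we can select from the observations an $m$-set $B$ in which every channel has at most $\zeta T$ unobserved timeslots and centered observed sum at most $-v$.

The regret against the complement of $B$ is the sum of the unobserved gains outside $B$, minus the sum of the observed gains in $B$. Both sums have the same number $s\in[(1-\zeta)mT,mT]$ of terms. Given the observations, this regret is therefore at least
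$$mv+\mathrm{Bin}(s,\tfrac12)-s/2 .$$

Pass to a subsequence on which $L$ is bounded or tends to infinity. If $L$ is bounded, then $\sqrt L=o(\sqrt{\ln N})$, and $R_T\ge mv$ has probability at least $1/2-o(1)>\delta$. If $L\to\infty$, take $x=(1-\zeta)\sqrt{mTL/2}$ in (23). Then $R_T\ge mv+x$ has probability at least $e^{-(1-\zeta/2)L-O(1)}>\delta$. Letting $\zeta\to0$ completes the proof. ∎

**Discussion.** Corollary 8 and Theorem 9 together cover every ratio $k/n$. Suppose that $m\to\infty$ and $h\ll\ln(N/\delta)\ll h^2T/m$. Then, against adaptive jammers,
$$r^*(\delta)=(1+o(1))\sqrt{\frac{(n-k)T}2}\times\begin{cases}\sqrt{\ln N+\ln(1/\delta)},&k\le n/2,\\[3pt]\sqrt{\ln N}+\sqrt{\ln(1/\delta)},&k>n/2.\end{cases}$$
To see this, pass to a subsequence on which $k/n$ converges. If the limit is one, use Theorem 9. Otherwise $m\ln(n/m)=O(h)$, and Corollary 8 applies. If the limit lies in $(0,1)$, then $\ln N=o(\ln(1/\delta))$, so the two expressions agree to first order.

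## VI. CONCLUSION

We replaced the single high-probability bound of [1] by a family of guarantees, each valid at all confidence levels. Under (22), this family has exact leading constants, and no receiver improves on it, against either oblivious or adaptive jammers. We also found the minimax regret of receivers that cover almost the whole band.

Our results do not give the exact constant when $n-k$ is bounded, or when $k/n$ tends to a limit in $(0,1)$ and $\ln(1/\delta)=O(n)$. They also leave open the trade-off between confidence levels when $k/n\to1$ and $\ln(1/\delta)=O(\ln N)$.
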